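\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{{\bf 1}}
\def\Mc{{\cal M}}
\def\Vc{{\cal V}}
\def\eps{\varepsilon}

\title{Minimax estimation of sensitivities\\ with common random numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of the Greek $\nabla_\lambda\E[\phi(Z(\lambda))]$ from $N$ calls to a simulator of $Z(\lambda)$ whose seeds can be replayed but not inspected. The $\lambda$-gradient of the unknown density has $p$ bounded derivatives in the parameter and $q$ in the state. The rate of Elie's double kernel estimator is governed by $\min(p,q)$, and we find how far it can be improved. For every bounded payoff with compact support, and under a local mean square H\"older condition of any order $\gamma\in[0,1]$ on $\lambda\mapsto Z(\lambda)$, we determine the minimax mean square error up to a factor $(\ln N)^4$. For $\gamma=1$ and a digital payoff with regular boundary, its exact order is $N^{-(2r+2)/(2r+3)}$, where $r=\max(p,q)$ in general and $r=p+q$ if the mixed derivatives are also bounded. A new estimator with two kernels attains this rate. In the mixed case, the rate is out of reach of any method which uses only independent simulations, or only payoff values, or only the state and its tangent process at the point of interest.
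\end{abstract}

\section{Introduction}

Let $Z(\lambda)$ be a random vector of $\R^n$ indexed by $\lambda\in\R^d$, and let $\phi:\R^n\to\R$ be a payoff. We study the Monte Carlo computation of the Greek
\[
\beta^0:=\nabla V^\phi(\lambda^0),\qquad\mbox{where}\quad V^\phi(\lambda):=\E[\phi(Z(\lambda))],
\]
when $\phi$ is irregular and the density $f(\lambda,\cdot)$ of $Z(\lambda)$ is unknown. Suppose that $\nabla_\lambda f$ has $p$ derivatives in $\lambda$ and $q$ derivatives in the state $z$.

Each of the three classical methods reads a different part of the output of a simulation. First, finite differences read payoff values. With common random numbers, central differences have a mean square error (MSE) of order $N^{-4/5}$ for digital options, see \cite{LP} and \cite[Section 7.1]{Gla}. Second, the pathwise method of Broadie and Glasserman \cite{BG} reads $Z(\lambda^0)$ and the tangent process $\nabla Z(\lambda^0)$. Liu and Hong \cite{LH} extend it to discontinuous payoffs by smoothing in $z$. Third, the likelihood ratio method \cite{BG} needs only independent draws, but requires the score $\nabla_\lambda\ln f$. Elie, Fermanian and Touzi \cite{EFT} remove this requirement by randomizing $\lambda$, and reach the MSE $N^{-p/(p+1)}$ with one kernel. Elie \cite{Elie} estimates the score with two kernels, one in $\lambda$ and one in $z$. For continuous payoffs and $n<(p\wedge q)+1$, he proves the rate $N^{-2(p\wedge q)/(d+2(p\wedge q)+2)}$, and he announces $N^{-(p\wedge q)/((p\wedge q)+1)}$ for a shrinking randomization. The biases of his two kernels add up, so the second kernel does not improve the rate.

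We determine what can be achieved under regularity assumptions of this type when the simulator returns the state and its seeds can be reused. Theorem \ref{thmgeneral} gives the minimax MSE of each bounded, compactly supported payoff up to a factor $(\ln N)^4$, under a local mean square H\"older condition of order $\gamma$ on the paths $\lambda\mapsto Z(\lambda)$. Theorem \ref{thmrate} computes the exponent for payoffs with one type of singularity, and removes the logarithm except in one critical case.

For $\gamma=1$ and a digital payoff with regular boundary, the minimax MSE has exact order $N^{-\theta}$, with $\theta$ given below (Theorem \ref{thmbarriers}). Here $r=p\vee q$ under a uniform version of the regularity assumption of \cite{Elie}, and $r=p+q$ if the mixed derivatives are bounded as well.
\begin{center}
\begin{tabular}{l|c|c}
Information used & $\theta$ & $p=q=2$, mixed\\ \hline
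states, independent simulations & $p/(p+1)$ & $2/3$\\
payoff values, common random numbers & $2p/(2p+1)$ & $4/5$\\
state and tangent process at $\lambda^0$ & $(2q+2)/(2q+3)$ & $6/7$\\
states, common random numbers & $(2r+2)/(2r+3)$ & $10/11$
\end{tabular}
\end{center}
Thus smoothness in $z$ is of no use for the rate under the independent sampling of \cite{Elie}. With common random numbers, two kernels can be arranged so that their biases multiply, and this arrangement is optimal.

The closest lower bounds that we know concern simulators which return a scalar. For independent noise, Lam, Li and Zhang \cite{LLZ} prove that the rate $N^{-2/3}$ of central differences is minimax, and Polyak and Tsybakov \cite{PT} obtain the analogue of the exponent $p/(p+1)$ in optimization. The first line of the table only transfers these results to our class. Cao, Hu, Hu and Wang \cite{CHHW} allow payoff values which are $\gamma$-H\"older in mean square, and find the minimax exponent $2/(3-\gamma)$ for convex optimization. This is our exponent when $p=2$ and the payoff is regular enough. In these works the state is not observed. To our knowledge, the gain from observing it, and the limit of this gain, are new.

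Several ingredients are borrowed. Splitting a payoff into a smooth part and a localized remainder goes back to Fourni\'e et al.\ \cite{FLLLT}, who apply a Malliavin weight to the remainder. Combining two approximations so that their errors multiply is the principle of sparse grids \cite{BuG}, and we share the budget between scales as in multilevel Monte Carlo \cite{Giles}. Donoho and Liu \cite{DL} showed that a two-point modulus governs the estimation of linear functionals on convex classes. Our task is to evaluate such a modulus for laws of whole paths.

Section \ref{secconstr} builds the estimator, Section \ref{secresults} states the results, and Section \ref{secproofs} contains the proofs.

\section{Construction of the estimator}\label{secconstr}

We take $\lambda^0=0$ and $\Vc:=[-1,1]^d$. The payoff $\phi$ is known, Borel, bounded, compactly supported and not a.e.\ zero. We fix an open ball $S\supset{\rm Supp}(\phi)$ and integers $p,q\ge1$.

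\subsection{Simulation with common random numbers}

A \emph{simulator} is a jointly measurable random field $(Z(\lambda))_{\lambda\in\Vc}$ with values in $\R^n$. Let $Z_1,\dots,Z_N$ be independent copies of it, and call the index $i$ a seed. An \emph{algorithm} makes at most $N$ calls. At each call it chooses a pair $(i,\lambda)$ and receives $Z_i(\lambda)$. Its choices and its final output are measurable functions of the previous answers and of independent auxiliary randomness. It does not see the noise which drives the simulator.

\subsection{Randomization of the parameter}

Let $K$ be a smooth kernel with compact support in $(-1,1)^d$ and integral one, whose moments of orders $1,\dots,p-1$ vanish. Let $\Lambda$ be uniform on $\Vc$ and independent of $Z$. For a payoff $\chi$ and $0<h\le1$, set
\[
D_h\chi:=\frac{2^d}{h}\,\nabla K(\Lambda)\,\big[\chi(Z(-h\Lambda))-\chi(Z(0))\big].
\]
This is the single kernel weight of \cite{EFT}, applied to two calls with the same seed. When $V^\chi$ is of class $C^1$, an integration by parts gives
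\begin{equation}\label{meanD}
\E[D_h\chi]=\int K(l)\,\nabla V^\chi(-hl)\,dl .
\end{equation}

\subsection{The double kernel splitting of the payoff}

Fix $\rho\in(0,1]$ with $6\rho<{\rm dist}({\rm Supp}(\phi),S^c)$. Let $H$ be a smooth even kernel on $\R^n$, supported in the ball of radius $\rho$, with integral one and vanishing moments of orders $1,\dots,q-1$. Put $H_{-1}:=0$ and, for $j\ge0$,
\[
b_j:=2^{-j},\qquad H_j:=b_j^{-n}H(\cdot/b_j),\qquad \phi_j:=(H_j-H_{j-1})*\phi .
\]
The function $\phi_j$ is the detail of the payoff at scale $b_j$. For a bandwidth $h=b_J$, define the smoothed payoff
\[
\phi^h:=(3H_J*H_J-2H_J*H_J*H_J)*\phi .
\]
Our estimator $\hat\beta_N$ is the average of $\lfloor N/3\rfloor$ independent copies of
\begin{equation}\label{estimator}
D_{1/N}\,\phi^h\;+\;D_h(\phi-\phi^h).
\end{equation}
Each copy costs three calls. The first term is essentially the pathwise derivative of the smoothed payoff. The second estimates the bias caused by smoothing in $z$, so that what remains is the bias of $K$ acting on the bias of $H$. For general payoffs and rougher paths, the proofs use a version of \eqref{estimator} with a separate step for each scale and each size of $\phi_j$.

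\section{Asymptotic properties}\label{secresults}

\subsection{Notations and assumptions}

Fix an integer $0\le m\le q$, an exponent $\gamma\in[0,1]$ and a constant $L>0$. We write $|E|$ for the Lebesgue measure of $E$ and $\|\cdot\|_k$ for the norm of $L^k(\R^n)$.

\medskip\noindent{\bf Assumption R}\quad{\it For each $\lambda\in\Vc$, the law of $Z(\lambda)$ has a density $f(\lambda,\cdot)$ on $S$. The entries of $\nabla_\lambda^i\nabla_z^kf$ are continuous and bounded by $L$ on $\Vc\times S$ whenever $i\le1$ and $k\le q$, or $i\le p+1$ and $k\le m$.}

\medskip\noindent{\bf Assumption C}\quad{\it For all distinct $\lambda,\lambda'\in\Vc$ and all Borel sets $E\subset S$,}
\[
\E\big[(1\wedge|Z(\lambda')-Z(\lambda)|)^2\,\1_{Z(\lambda)\in E}\big]\le L\,|\lambda'-\lambda|^{2\gamma}\,|E| .
\]

The case $m=0$ of Assumption R is a uniform version of the assumption of the same name in \cite{Elie}. We call $m=q$ the mixed case. Given Assumption R, Assumption C is automatic for $\gamma=0$. It holds, with a suitable $L$, if the paths are $\gamma$-H\"older with a deterministic constant.

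Let $\Mc$ be the class of simulators which satisfy both assumptions, and let
\[
R_N(\phi):=\inf_{\hat\beta}\,\sup_{Z\in\Mc}\E|\hat\beta-\beta^0|^2 ,
\]
where the infimum runs over the outputs of all algorithms. The positive constants $c$ and $C$ may depend on $\phi$, the kernels and the fixed parameters, including $d$ and $n$. They do not depend on $N$, the bandwidths or the simulator. All bounds are for $N$ large enough, and $\asymp$ denotes a two-sided bound with such constants.

\subsection{The minimax risk of a given payoff}

For $h,b\in(0,1]$, define
\[
B(h,b):=\min(b^q,\,h^pb^m),\qquad v(h,b):=\frac1h\min\Big(1,\frac{h^\gamma}{b}\Big).
\]
They will measure the bias and the standard deviation of a step $h$ at scale $b$. Note that $B\le1\le v$. We set
\begin{equation}\label{modulus}
\omega_N(\phi):=\sup_{j\ge0,\ 0<h\le1}\ \sup\Big\{\int u\,\phi_j\ :\ \|u\|_\infty\le B(h,b_j),\ \ \|u\|_2\le\frac{v(h,b_j)}{\sqrt N}\Big\}.
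\end{equation}
This number depends on the payoff only through the distribution functions of the $|\phi_j|$.

\begin{Theorem}\label{thmgeneral}
For every bounded, compactly supported, nonzero payoff $\phi$,
\[
c\,\omega_N(\phi)^2\;\le\;R_N(\phi)\;\le\;C(\ln N)^4\,\omega_N(\phi)^2 .
\]
The lower bound remains true if the entire paths $Z_1,\dots,Z_N$ are revealed.
\end{Theorem}

A known, square integrable score would give the MSE $O(1/N)$ for every bounded payoff. Without it, this rate is available only in the following case.

\begin{Proposition}\label{proproot}
If $\gamma=1$ and $\phi\in W^{1,2}(\R^n)$, then $R_N(\phi)\asymp1/N$. Otherwise $NR_N(\phi)\to\infty$.
\end{Proposition}

We next consider payoffs with a singularity of order $\alpha$ along a set of codimension $\kappa$. For $k\ge1$, write $\alpha_k:=\alpha+\kappa/k$.

\medskip\noindent{\bf Assumption P}\quad{\it There exist $\alpha,\kappa\ge0$, not both zero, such that for all large $j$,}
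\[
\|\phi-H_j*\phi\|_\infty\le Cb_j^{\alpha},\qquad\|\phi-H_j*\phi\|_1\le Cb_j^{\alpha_1},\qquad\|\phi-H_j*\phi\|_2\ge c\,b_j^{\alpha_2}.
\]

\begin{Remark}\label{remexamples}
We call $\phi=\1_A$ a \emph{regular digital payoff} if $A$ is bounded, has nonempty interior, and the sets $A_b:=\{z:{\rm dist}(z,\partial A)\le b\}$ satisfy $|A_b|\le Cb$ for $b\le1$. Assumption P then holds with $(\alpha,\kappa)=(0,1)$. Indeed, $\phi-H_j*\phi$ is bounded and vanishes outside $A_{b_j}$. For large $j$, the function $H_j*\phi$ is $C/b_j$-Lipschitz, equals one on a fixed ball and vanishes far away. On each line meeting this ball, it therefore lies in $[1/3,2/3]$ on a length at least $cb_j$. Fubini's theorem gives the lower bound.

For a continuous example, let $n=1$ and $\phi(z)=\zeta(z)z_+^\alpha$, where $0<\alpha\le1$ and $\zeta$ is a smooth cutoff equal to one near $0$. Near $0$, $\phi-H_j*\phi$ equals $b_j^\alpha F(z/b_j)$ with $F:=z_+^\alpha-H*z_+^\alpha\neq0$, and elsewhere it is $O(b_j^2)$. The function $F$ is $O(|z|^{\alpha-2})$ at infinity, and has compact support if $\alpha=1$. So Assumption P holds with $\kappa=1$.
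\end{Remark}

Set $r:=q\vee(m+p/\gamma)$, with $r=\infty$ if $\gamma=0$, and define $\eta$ and $\theta$ by
\begin{equation}\label{theta}
\eta:=1-\alpha_2-\frac{(1-\gamma)(m+\alpha_1)}{p},\qquad
\frac1\theta:=1+\frac{1-\gamma}{p}+\frac{\eta\vee0}{r+\alpha_1}.
\end{equation}

\begin{Theorem}\label{thmrate}
Let Assumption {\rm P} hold. If $\eta\ne0$, then $R_N(\phi)\asymp N^{-\theta}$. If $\eta=0$, then $cN^{-\theta}\le R_N(\phi)\le C(\ln N)^4N^{-\theta}$.
\end{Theorem}

When $\gamma=1$, we have $r=q\vee(p+m)$, and the two terms of \eqref{estimator} are enough.

\begin{Proposition}\label{propsimple}
Let $\gamma=1$ and let Assumption {\rm P} hold with $\alpha_2<1$. Then, uniformly over $\Mc$,
\[
|\E[\hat\beta_N]-\beta^0|\le C\Big(h^{r+\alpha_1}+\frac1N\Big),\qquad
\E\big|\hat\beta_N-\E[\hat\beta_N]\big|^2\le\frac{C}{Nh^{2-2\alpha_2}} .
\]
For $h\asymp N^{-1/(2r+2+\kappa)}$, the estimator attains the minimax exponent $\theta=2(r+\alpha_1)/(2r+2+\kappa)$.
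\end{Proposition}

\subsection{The limits of the three classical methods}

The next lower bounds apply to every way of processing the stated information.

\begin{Theorem}\label{thmbarriers}
Let $\gamma=1$ and let $\phi$ be a regular digital payoff. Consider the simulators of $\Mc$ which have $C^1$ paths and satisfy $\E\sup_\lambda|\nabla Z(\lambda)|^2<\infty$. Over this class, the minimax MSE has exact order
\begin{itemize}
\item[\rm(i)] $N^{-p/(p+1)}$ if each seed may be used only once;
\item[\rm(ii)] $N^{-2p/(2p+1)}$ if each call returns only $\phi(Z_i(\lambda))$;
\item[\rm(iii)] $N^{-(2q+2)/(2q+3)}$ if the data are $(Z_i(0),\nabla Z_i(0))_{i\le N}$;
\item[\rm(iv)] $N^{-(2r+2)/(2r+3)}$, with $r=q\vee(p+m)$, for unrestricted algorithms.
\end{itemize}
Assertion {\rm(i)} holds for every bounded, compactly supported, nonzero payoff.
\end{Theorem}

The rate (iv) is always faster than (i) and (ii). It is faster than (iii) exactly when $p+m>q$, which includes the mixed case.

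\subsection{Price processes given by a diffusion}

The mixed case is natural for the Delta of a Markov process. Conditioning at an intermediate date gives $f(\lambda,z)=\int f_1(\lambda,y)f_2(y,z)\,dy$. Suppose that the $\lambda$-derivatives of $f_1$ up to order $p+1$ are continuous and dominated by an integrable function of $y$, and that the $z$-derivatives of $f_2$ up to order $q$ are continuous and bounded. Then Assumption R holds with $m=q$ and some $L$.

As in \cite[Section 3.3]{Elie}, let now $Z(\lambda)=X_T^\lambda$, where
\begin{equation}\label{sde}
X_0^\lambda=x(\lambda),\qquad dX_t^\lambda=\mu(t,\lambda,X_t^\lambda)\,dt+\sigma(t,\lambda,X_t^\lambda)\,dW_t .
\end{equation}

\begin{Proposition}\label{propsde}
Let $\gamma=1$ and let Assumption {\rm P} hold with $\alpha_2<1$.

\noindent{\rm(i)} Suppose that $x$, $\mu$ and $\sigma$ are Lipschitz and that Assumption {\rm R} holds. Then, without Assumption {\rm C}, the estimator of Proposition \ref{propsimple} has MSE $O(N^{-\theta'})$ for every $\theta'<\theta$.

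\noindent{\rm(ii)} For a suitable $T$ independent of $N$, the lower bound $cN^{-\theta}$ already holds over the simulators of $\Mc$ of the form \eqref{sde} in which $x$ is linear, $\sigma=I_n$, and $\mu$ is smooth with all its partial derivatives in $(\lambda,x)$ of orders $0,\dots,r$ bounded by one.
\end{Proposition}

\subsection{Remarks and extensions}

Formula \eqref{theta} has three regimes. If $\eta<0$, the singularities of the payoff cost nothing and $\theta=p/(p+1-\gamma)$. If $\eta>0$ and $q\ge m+p/\gamma$, the hardest scale is the finest one which cannot be discarded. If $\eta>0$ and $q<m+p/\gamma$, the two bandwidths at the hardest scale are linked by $b=h^\gamma$. For instance, a regular digital payoff with $p=q=2$ and $m=0$ has $\theta=2/3$, $10/13$ and $6/7$ for $\gamma=0$, $1/2$ and $1$.

We count only calls to the simulator, and not the cost of convolving the payoff. The estimators use the values of $p$, $q$, $m$ and $\gamma$. The lower bounds do not apply to methods with access to the driving noise and the dynamics, such as \cite{FLLLT,Lak}. We do not determine the exact logarithmic factor in Theorem \ref{thmgeneral} or in the case $\eta=0$.

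\section{Proofs}\label{secproofs}

\subsection{Preliminaries}

Let $S_0$ be the closed $\rho$-neighbourhood of ${\rm Supp}(\phi)$. The $\phi_j$ vanish outside $S_0$ and are bounded uniformly in $j$. We use a local reproducing formula in the manner of Rychkov \cite{Ry}. Set
\[
G_j:=3(H_j+H_{j-1})-2(H_j*H_j+H_j*H_{j-1}+H_{j-1}*H_{j-1}).
\]
The identity $(x-y)[3(x+y)-2(x^2+xy+y^2)]=(3x^2-2x^3)-(3y^2-2y^3)$ yields
\begin{equation}\label{repro}
\phi^{b_J}=\sum_{j\le J}G_j*\phi_j,\qquad\phi=\sum_{j\ge0}G_j*\phi_j\quad\mbox{in }L^2(S).
\end{equation}
By Assumption R, the maps $\chi\mapsto\nabla V^\chi(\lambda)$ and $\chi\mapsto D_h\chi\in L^2(\Omega)$ are continuous on $L^2(S)$. They can therefore be applied to \eqref{repro} term by term.

The kernel $G_j$ is supported in the ball of radius $4\rho b_j$, with $|G_j|\le Cb_j^{-n}$ and $|\nabla G_j|\le Cb_j^{-n-1}$. The Fourier transform of $H$ is $1+O(|t|^q)$ at the origin. Hence, for $j\ge1$, the moments of $G_j$ of orders $0,\dots,q-1$ vanish.

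\begin{Lemma}\label{lemblock}
Let $u$ be bounded and vanish outside $S_0$. Let $b=b_j$ and $\chi=G_j*u$. For $Z\in\Mc$ and $0<h\le1$,
\begin{align}
\sup_{\lambda\in\Vc}|\nabla V^\chi(\lambda)|&\le Cb^q\|u\|_1,\label{drop}\\
|\E[D_h\chi]-\nabla V^\chi(0)|&\le CB(h,b)\|u\|_1,\label{bias}\\
(\E|D_h\chi|^2)^{1/2}&\le Cv(h,b)\|u\|_2.\label{var}
\end{align}
\end{Lemma}

\begin{proof}
1. For $i\le p+1$,
\[
\nabla^iV^\chi(\lambda)=\int u(y)\int G_j(z-y)\,\nabla^i_\lambda f(\lambda,z)\,dz\,dy .
\]
A Taylor expansion in $z$ around $y$ shows that the inner integral is $O(b^q)$ for $i=1$ and $O(b^m)$ for $i=p+1$. No expansion is needed when $j=0$. The first bound is \eqref{drop}. By \eqref{meanD}, it also bounds the left side of \eqref{bias} by $Cb^q\|u\|_1$. The second bound, with a Taylor expansion in \eqref{meanD}, gives $Ch^pb^m\|u\|_1$. This proves \eqref{bias}.

2. For the second moment we use a pointwise bound on increments, an idea applied to irregular payoffs in \cite{TTY}. Let $\bar u(z):=b^{-n}\int_{|y-z|\le5\rho b}|u(y)|\,dy$. This function vanishes outside $S$, and $\|\bar u\|_k\le C\|u\|_k$ for $k\ge1$ by Young's inequality. We have $|\chi|\le C\bar u$, and $|\chi(z')-\chi(z)|\le Cb^{-1}|z'-z|\,\bar u(z)$ when $|z'-z|\le\rho b$. Hence, for all $z,z'$,
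\begin{equation}\label{pointwise}
|\chi(z')-\chi(z)|\le C\min\Big(1,\frac{1\wedge|z'-z|}{b}\Big)\big(\bar u(z)+\bar u(z')\big).
\end{equation}
Take $z=Z(0)$ and $z'=Z(-hl)$ with $l\in\Vc$. Since $f\le L$, the second moment of the right side is at most $C\|u\|_2^2$. By Assumption C, used in both orders, it is also at most $Ch^{2\gamma}b^{-2}\|u\|_2^2$. This proves \eqref{var}.
\end{proof}

The lower bounds rest on Le Cam's two-point inequality \cite[Theorem 2.2]{Tsy}. \emph{Suppose that the Greeks of two simulators are at distance $\Delta$, and that the Kullback divergence between the two laws of the data is at most one. Then every estimator has MSE at least $\Delta^2/50$ under one of them.} We always bound the Kullback divergence of one observation by its $\chi^2$ divergence.

\subsection{A suitable pair of simulators}

We need two simulators which are hard to distinguish even from their entire paths. We give them the same set of paths, made of two streams moving in opposite directions, and change only the local proportion of the two streams.

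Fix a cube $Q$ which contains the $1$-neighbourhood of $S$ and satisfies $g_0:=1/|Q|\le L/8$. Let $e$ be a coordinate vector of $\R^n$, and let $\psi\in C_c^\infty(S)$ with $|\psi|\le1/2$. Let $U$ be uniform on $Q$, and let $\xi$ be a sign with $\P[\xi=\pm1\,|\,U]=(1\pm\psi(U))/2$. For $\tau,h\in(0,1]$, define
\begin{equation}\label{streams}
Z^\psi(\lambda):=U+\xi\,t(\lambda)\,e,\qquad t(\lambda):=\tau\sin(\lambda_1/h).
\end{equation}
We write $Z^0$ for the case $\psi=0$.

\begin{Lemma}\label{lemstreams}
There is $c_0>0$ with the following property. Let $b\in(0,1]$, $\tau\le h^\gamma\wedge b$ and $a\le1/2$. Suppose that
\[
\|\nabla^k\psi\|_\infty\le ab^{-k}\quad(0\le k\le p+q+1),\qquad\frac{a\tau}{bh}\le c_0B(h,b).
\]
Then $Z^0$ and $Z^\psi$ belong to $\Mc$, and their Greeks are at distance $g_0\tau h^{-1}|\int\phi\,\partial_e\psi|$. The $\chi^2$ divergence between the two laws of $(U,\xi)$ is $g_0\|\psi\|_2^2$.
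\end{Lemma}

\begin{proof}
The likelihood ratio of $(U,\xi)$ is $1+\xi\psi(U)$, which gives the divergence. On $S$, the density of $Z^\psi(\lambda)$ is
\begin{equation}\label{density}
f(\lambda,z)=g_0+\frac{g_0}{2}\big[\psi(z-t(\lambda)e)-\psi(z+t(\lambda)e)\big].
\end{equation}
Thus $\partial_{\lambda_1}f(0,\cdot)=-g_0\tau h^{-1}\partial_e\psi$, which gives the distance between the Greeks. Next,
\[
|Z^\psi(\lambda')-Z^\psi(\lambda)|\le\tau\min(2,|\lambda'-\lambda|/h)\le2|\lambda'-\lambda|^\gamma .
\]
As $f\le2g_0\le L/4$, Assumption C holds.

The derivative of order $i$ of $t$ is bounded by $\tau h^{-i}$, and $\tau/b\le1$. For $i+k\le p+q+1$ and $k\le q$, the chain rule (or the mean value theorem if $i=0$) gives
\[
|\nabla_\lambda^i\nabla_z^k(f-g_0)|\le Ca\,\frac\tau b\,h^{-i}b^{-k}\le Cc_0B(h,b)\,h^{1-i}b^{-k}.
\]
For $i\le1$ and $k\le q$, use $B\le b^q$. For $i\le p+1$ and $k\le m$, use $B\le h^pb^m$. In both cases the right side is at most $Cc_0$, so Assumption R holds when $Cc_0\le L/2$.
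\end{proof}

The next lemma turns a test function of \eqref{modulus} into a perturbation $\psi$.

\begin{Lemma}\label{lemprimitive}
Let $u$ be bounded and vanish outside $S_0$, and let $b=b_j$. There exist a coordinate vector $e$ and $\psi_u\in C_c^\infty(S)$ such that, for $0\le k\le p+q+1$,
\[
\|\nabla^k\psi_u\|_\infty\le Cb^{-k}\|u\|_\infty,\qquad\|\psi_u\|_2\le C\|u\|_2,\qquad
b\,\Big|\int\phi\,\partial_e\psi_u\Big|\ge\frac1n\Big|\int u\,\phi_j\Big| .
\]
If $j\ge1$ and $\int u=0$, then $\int\psi_u=0$.
\end{Lemma}

\begin{proof}
Since $H$ is even, $\int u\,\phi_j=\int\phi\,[(H_j-H_{j-1})*u]$.

Let $j\ge1$. The vector field $\Theta(z):=\int_1^2s^{-n-1}zH(z/s)\,ds$ has divergence $H-2^{-n}H(\cdot/2)$. So $H_j-H_{j-1}=b\,{\rm div}\,\Theta_j$, where $\Theta_j:=b^{-n}\Theta(\cdot/b)$ is supported in the ball of radius $\rho$. One of the $n$ components of $\Theta_j*u$ therefore satisfies the third inequality, and we take it as $\psi_u$. The other claims follow from Young's inequality and Fubini's theorem.

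Let $j=0$. Fix $\zeta\in C_c^\infty(S)$ equal to one near ${\rm Supp}(\phi)$. Take $e=e_1$ and
\[
\psi_u(z):=\zeta(z)\int_{-\infty}^{z_1}(H*u)(s,z_2,\dots,z_n)\,ds .
\]
Then $\partial_e\psi_u=H*u$ on ${\rm Supp}(\phi)$, and $\|\nabla^k\psi_u\|_\infty\le C\|u\|_1$. The claims follow because $S$ is bounded.
\end{proof}

\subsection{The risk of a general payoff}

\noindent{\bf Proof of Theorem \ref{thmgeneral}.}
1. We begin with the lower bound. Let $(j,h,u)$ be admissible in \eqref{modulus}. We may assume that $u$ vanishes outside $S_0$. Put $b=b_j$ and $\tau=h^\gamma\wedge b$, so that $\tau/(bh)=v(h,b)$. For a small constant $c_1>0$, take
\[
\psi:=c_1\psi_u/v(h,b).
\]
Lemma \ref{lemstreams} applies with $a=Cc_1B(h,b)/v(h,b)\le Cc_1$. The divergence for one seed is at most $Cc_1^2/N\le1/N$. The distance between the Greeks is
\[
g_0c_1b\,\Big|\int\phi\,\partial_e\psi_u\Big|\;\ge\;c\,\Big|\int u\,\phi_j\Big| .
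\]
Under both simulators, the $N$ paths are the same function of $(U_i,\xi_i)_{i\le N}$. Le Cam's inequality gives $R_N(\phi)\ge c(\int u\,\phi_j)^2$, and we take the supremum.

2. For the upper bound, write $\omega=\omega_N(\phi)$. Some $\phi_j$ is nonzero, and the choice $h=1$, $u=cN^{-1/2}\phi_j$ shows that $\omega\ge cN^{-1/2}$. Let $J=\lceil\log_2N\rceil$ and $a_0=\sup_j\|\phi_j\|_\infty$. Consider the $M=(J+1)^2$ pieces
\[
\phi_j\,\1_{\{2^{-k-1}a_0<|\phi_j|\le2^{-k}a_0\}},\qquad0\le j,k\le J .
\]
In \eqref{repro}, we discard the scales $j>J$, and the parts of the other $\phi_j$ which belong to no piece. By \eqref{drop}, this changes the Greek by at most $C/N\le C\omega$.

Let $\varphi$ be a nonzero piece at scale $b=b_j$, and let $E=\{\varphi\ne0\}$. The values of $|\varphi|$ on $E$ are within a factor two of each other, so $\|\varphi\|_1|E|^{-1/2}\ge\|\varphi\|_2/2$. We test \eqref{modulus} with $u={\rm sign}(\varphi)\min\{B(h,b),\,v(h,b)(N|E|)^{-1/2}\}$ and obtain
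\begin{equation}\label{either}
\min\big\{B(h,b)\|\varphi\|_1,\ N^{-1/2}v(h,b)\|\varphi\|_2\big\}\le2\omega\qquad\mbox{for all }h\in(0,1].
\end{equation}
If $b^q\|\varphi\|_1\le3\omega$, we discard the piece, at a cost of $C\omega$ by \eqref{drop}. Otherwise, since $B(\cdot,b)$ is continuous and runs from $0$ to $b^q$, there is $h$ with $B(h,b)\|\varphi\|_1=3\omega$. For this $h$, \eqref{either} forces $v(h,b)\|\varphi\|_2\le2\omega\sqrt N$. We then average $\lfloor N/(2M)\rfloor$ copies of $D_h(G_j*\varphi)$, on fresh seeds. By Lemma \ref{lemblock}, this average has bias at most $C\omega$ and variance at most $CM\omega^2$.

The sum of these independent averages uses at most $N$ calls. Its bias is at most $CM\omega$ and its variance is at most $CM^2\omega^2$. \qed

\medskip\noindent{\bf Proof of Proposition \ref{proproot}.}
1. Fix $h\in(0,1]$, a coordinate vector $e$, and $\psi_0\in C_c^\infty(S)$ with $\|\psi_0\|_2=1$. For large $N$, Lemma \ref{lemstreams} applies to $\psi=(g_0N)^{-1/2}\psi_0$ with $b=1$ and $\tau=h^\gamma$. Hence
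\[
\liminf_{N\to\infty}NR_N(\phi)\ge\frac{g_0}{50}\,h^{2\gamma-2}\Big(\int\phi\,\partial_e\psi_0\Big)^2 .
\]
The integral is nonzero for some $(e,\psi_0)$, because $\phi$ is not a.e.\ constant on $S$. So the lower limit is positive, and letting $h\to0$ shows that it is infinite if $\gamma<1$. If $\phi\notin W^{1,2}$, the integral is unbounded over $(e,\psi_0)$, and the limit is again infinite.

2. Let $\gamma=1$ and $\phi\in W^{1,2}(\R^n)$. By Haj\l asz \cite{Haj}, there is $\Phi\in L^2(\R^n)$ such that $|\phi(z')-\phi(z)|\le|z'-z|(\Phi(z)+\Phi(z'))$ for $z,z'$ outside a null set. Put $\bar u=(|\Phi|+|\phi|)\1_S$. As $S$ is bounded and ${\rm Supp}(\phi)$ is at positive distance from $S^c$,
\[
|\phi(z')-\phi(z)|\le C(1\wedge|z'-z|)(\bar u(z)+\bar u(z'))
\]
for $z,z'$ outside a null subset of $S$. Assumption C then gives $\E|D_{1/N}\phi|^2\le C$. The bias of $D_{1/N}\phi$ is $O(N^{-p})$ by \eqref{meanD}, so an average of $\lfloor N/2\rfloor$ copies has MSE $O(1/N)$. \qed

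\subsection{Computation of the exponent}

Assumption P and interpolation between $L^1$ and $L^\infty$ give, for all $j$,
\begin{equation}\label{norms}
\|\phi_j\|_\infty\le Cb_j^\alpha,\qquad\|\phi_j\|_k\le Cb_j^{\alpha_k}\quad(k\ge1).
\end{equation}
Moreover $\phi-H_i*\phi=\sum_{j>i}\phi_j$. The terms $j>i+k_0$ contribute at most $C2^{-k_0\alpha_2}b_i^{\alpha_2}$ to the $L^2$ norm of this sum. We fix $k_0$ large and use the lower bound of Assumption P. It follows that, for every $b\in(0,1]$,
\begin{equation}\label{good}
\mbox{there is }j\ge1\mbox{ with}\quad cb\le b_j\le b\quad\mbox{and}\quad\|\phi_j\|_2\ge c\,b_j^{\alpha_2}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{thmrate}.}
1. We first locate the hardest scale. Let $\eps=N^{-\theta/2}$ and $\underline b=\eps^{1/(q+\alpha_1)}$. For $b\in[\underline b,1]$, put $h(b)=(\eps b^{-m-\alpha_1})^{1/p}$. Then $h(b)^pb^m\le b^q$, so that
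\begin{equation}\label{balance}
h(b)\le1\qquad\mbox{and}\qquad B(h(b),b)\,b^{\alpha_1}=\eps .
\end{equation}
The corresponding standard deviation is
\[
\Sigma(b):=v(h(b),b)\,b^{\alpha_2}=\min\big\{\eps^{-(1-\gamma)/p}\,b^{-\eta},\ \eps^{-1/p}\,b^{\alpha_2+(m+\alpha_1)/p}\big\}.
\]
The two terms agree at $b':=\eps^{\gamma/(p+\gamma(m+\alpha_1))}$, and the first is the smaller one for $b\ge b'$. Define $b^*:=\underline b\vee b'=\eps^{1/(r+\alpha_1)}$ if $\eta>0$, and $b^*:=1$ otherwise. By \eqref{theta},
\begin{equation}\label{peak}
\Sigma(b^*)=\eps^{1-1/\theta}=\eps\sqrt N .
\end{equation}
With $\nu:=|\eta|\wedge\alpha_2$ and $j^*:=\log_2(1/b^*)$, we also have
\begin{equation}\label{decay}
\Sigma(b_j)\le\eps\sqrt N\;2^{-\nu|j-j^*|}\qquad\mbox{whenever }b_j\ge\underline b .
\end{equation}
Indeed, if $\eta\le0$ or $b_j\ge b^*$, this follows from the first term of the minimum. In the remaining case $\underline b\le b_j<b^*$, so $b^*=b'$, and it follows from the second term.

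2. For the lower bound, fix $h,b\in(0,1]$ and take $j$ as in \eqref{good}. The values of $B$ and $v$ at $(h,b_j)$ and at $(h,b)$ are comparable. By \eqref{norms}, the function
\[
u=c\min\big\{B(h,b)\,b^{-\alpha},\ N^{-1/2}v(h,b)\,b^{-\alpha_2}\big\}\,\phi_j
\]
is admissible in \eqref{modulus}. Since $2\alpha_2-\alpha=\alpha_1$, we get
\[
\omega_N(\phi)\ge c\min\big\{B(h,b)\,b^{\alpha_1},\ N^{-1/2}v(h,b)\,b^{\alpha_2}\big\}.
\]
At $(h(b^*),b^*)$, both terms equal $\eps$ by \eqref{balance} and \eqref{peak}. Theorem \ref{thmgeneral} gives $R_N(\phi)\ge c\eps^2$.

3. For the upper bound, let $J$ be the largest index with $b_J\ge\underline b$, so that $J=O(\ln N)$. By \eqref{drop} and \eqref{norms}, discarding the scales $j>J$ causes a bias of at most $C\eps$. Let $w_0,\dots,w_J$ be positive weights with sum one. At scale $j\le J$, take the step $h_j=w_jh(b_j)$ and average $\lceil Nw_j/4\rceil$ copies of $D_{h_j}(G_j*\phi_j)$, on fresh seeds. This uses at most $N/2+2(J+1)\le N$ calls.

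By Lemma \ref{lemblock}, the bias at scale $j$ is at most $Ch_j^pb_j^{m+\alpha_1}\le Cw_j\eps$. Since $v(h_j,b_j)\le v(h(b_j),b_j)/w_j$, the variance is at most $C\Sigma(b_j)^2/(Nw_j^3)$. With \eqref{decay}, the sum of these averages yields
\[
R_N(\phi)\le C\eps^2\Big(1+\sum_{j\le J}w_j^{-3}\,4^{-\nu|j-j^*|}\Big).
\]
If $\eta\ne0$, then $\nu>0$, and the sum is bounded for $w_j$ proportional to $(1+|j-j^*|)^{-2}$. If $\eta=0$, equal weights make it $(J+1)^4$. \qed

\medskip\noindent{\bf Proof of Proposition \ref{propsimple}.}
We use \eqref{repro}, Lemma \ref{lemblock} and \eqref{norms}, with $h=b_J$. For $j>J$ we have $B(h,b_j)\le B(h,h)=h^r$. So the bias is at most
\[
C\sum_{j\le J}N^{-p}b_j^{\alpha_1}+C\sum_{j>J}h^rb_j^{\alpha_1}\le C(N^{-1}+h^{r+\alpha_1}).
\]
Since $\gamma=1$, we have $v(h',b)=\min(1/h',1/b)$ for every step $h'$. As $0<\alpha_2<1$, the $L^2$ norm of \eqref{estimator} is at most
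\begin{equation}\label{twosums}
C\sum_{j\le J}b_j^{\alpha_2-1}+\frac Ch\sum_{j>J}b_j^{\alpha_2}\le Ch^{\alpha_2-1}.
\end{equation}
The stated bandwidth balances $h^{2(r+\alpha_1)}$ and $h^{2\alpha_2-2}/N$. \qed

\subsection{Diffusions and restricted algorithms}

From now on $\gamma=1$. Let $g$ be the density of ${\cal N}(0,TI_n)$, with $T$ so large that its partial derivatives of orders $0,\dots,p+q+1$ are bounded by $L/20$. For a scale $b=b_j$ given by \eqref{good}, apply Lemma \ref{lemprimitive} to $u=b^{-\alpha}\phi_j$, which has integral zero. We obtain $e$ and $\Psi_b\in C_c^\infty(S)$ such that, for $k\le p+q+1$,
\begin{equation}\label{bump}
\int\Psi_b=0,\quad\|\nabla^k\Psi_b\|_\infty\le Cb^{-k},\quad\|\Psi_b\|_2^2\le Cb^\kappa,\quad\Big|\int\phi\,\partial_e\Psi_b\Big|\ge c\,b^{\alpha_1-1}.
\end{equation}
As before, $c_1$ denotes a sufficiently small positive constant.

\medskip\noindent{\bf Proof of Proposition \ref{propsde}.}
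(i) With Lipschitz coefficients, the Burkholder--Davis--Gundy and Gronwall inequalities give the classical bound $\E|Z(\lambda')-Z(\lambda)|^s\le C_s|\lambda'-\lambda|^s$ for all $s\ge2$. We apply H\"older's inequality to \eqref{pointwise} in place of Assumption C. This proves \eqref{var} with $\|u\|_k$ in place of $\|u\|_2$, for any $k>2$. So \eqref{twosums} holds with $\alpha_k$ in place of $\alpha_2$. The bias is unchanged, and it suffices to take $k$ close to $2$.

(ii) Take $b\asymp N^{-1/(2r+2+\kappa)}$ and $\delta=c_1b^{r+1}\Psi_b$. The derivatives of $\delta$ up to order $r+1$ are $O(c_1)$, and so are those of $\delta/g$. We realize the density $g+\delta$ by F\"ollmer's drift \cite{Fol}. Set
\[
F_t(y):=\E\big[(1+\delta/g)(y+W_{T-t})\big],\qquad\bar\mu(t,y):=\nabla\ln F_t(y).
\]
The drift $\bar\mu$ is smooth, and its space derivatives of orders $0,\dots,r$ are $O(c_1)$. As $F_0(0)=1$, It\^o's formula shows that $F_t(W_t)$ is the stochastic exponential of $\int\bar\mu(t,W_t)\cdot dW_t$. By Girsanov's theorem, the solution of $dY_t=\bar\mu(t,Y_t)dt+dW_t$ with $Y_0=0$ has density $g+\delta$ at time $T$.

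Now $X^\lambda:=Y+\lambda_1e$ solves \eqref{sde} with $\mu(t,\lambda,x)=\bar\mu(t,x-\lambda_1e)$. Its terminal density is $(g+\delta)(z-\lambda_1e)$. Assumption R involves only derivatives of total order at most $r+1$, and the paths are $1$-Lipschitz, so this simulator belongs to $\Mc$. We compare it with the case $\delta=0$. The path $\lambda\mapsto X^\lambda_T$ is determined by $Y_T$, so the divergence for one seed is
\[
\int\delta^2/g\le Cc_1^2b^{2r+2+\kappa}\le1/N .
\]
By \eqref{bump}, the Greeks are at distance at least $cb^{r+\alpha_1}\asymp N^{-\theta/2}$. Le Cam's inequality concludes. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thmbarriers}.}
Here $\alpha_1=1$ and $\alpha_2=\eta=1/2$ by Remark \ref{remexamples}. The simulators \eqref{streams} have smooth paths with gradient at most one. So (iv) follows from Theorem \ref{thmrate} and its proof.

1. We prove the other upper bounds. For (i), average $2^dh^{-1}\nabla K(\Lambda)\phi(Z(-h\Lambda))$, as in \cite{EFT}. Its mean is given by \eqref{meanD}, so its bias is $O(h^p)$, and its second moment is $O(h^{-2})$.

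For (ii), average $D_h\phi$ with $h=b_J$. Its bias is $O(h^p)$, and the sums in \eqref{twosums} bound its second moment by $C/h$.

For (iii), let $h'\to0$ in $D_{h'}\phi^h$. By dominated convergence there is a limit in $L^2$, which is a function of $\Lambda$, $Z(0)$ and $\nabla Z(0)$. Its second moment is at most $C/h$ by the first sum in \eqref{twosums}. Its mean is $\nabla V^{\phi^h}(0)$, which is within $Ch^{q+1}$ of $\beta^0$ by \eqref{drop} and \eqref{norms}. In each of the three cases, optimizing $h$ gives the stated rate.

2. We turn to the lower bounds (i) and (ii). Fix $e$ and $\psi_0\in C_c^\infty(S)$ with $\int\phi\,\partial_e\psi_0\neq0$. Lemma \ref{lemstreams} applies with $b=1$, $\tau=h$ and $\psi=c_1h^p\psi_0$. The two Greeks are at distance $ch^p$.

For small $h$, the densities of $Z^\psi(\lambda)$ and $Z^0(\lambda)$ agree outside $S$. On $S$, by \eqref{density}, the second equals $g_0$ and they differ by $O(c_1h^{p+1})$, uniformly in $\lambda$. If every call uses a fresh seed, the chain rule bounds the total Kullback divergence by $CNc_1^2h^{2p+2}$, for any adaptive choice of the parameters. The choice $h=N^{-1/(2p+2)}$ proves (i). Neither bound in (i) uses the form of $\phi$.

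If $U\notin A_h$, then $\phi(Z^\psi(\lambda))=\phi(U)$ for all $\lambda$. The whole payoff path is thus a function of $(U,\xi\1_{U\in A_h})$. The divergence for this pair is $g_0\int_{A_h}\psi^2\le Cc_1^2h^{2p+1}$. The choice $h=N^{-1/(2p+1)}$ proves (ii).

3. For the lower bound (iii), take $b\asymp N^{-1/(2q+3)}$ in \eqref{bump} and $\delta=c_1b^{q+1}\Psi_b$. Define
\[
f(\lambda,z):=g(z-\lambda_1e)+\delta(z)-\lambda_1\partial_e\delta(z),\qquad
w(\lambda_1,z):=\frac{g(z-\lambda_1e)+\delta(z)}{f(\lambda,z)} .
\]
The derivatives of $\delta$ up to order $q+1$ are $O(c_1)$. In particular $|\delta|+|\partial_e\delta|\le g(\cdot-\lambda_1e)/2$ for $|\lambda_1|\le1$, so $f(\lambda,\cdot)$ is a positive probability density. The perturbation is affine in $\lambda$ and $m\le q$, so Assumption R holds. The function $w$ is smooth, lies in $[0,3]$, and equals one when $z\notin S$ or $\lambda_1=0$. Moreover
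\[
\partial_{\lambda_1}f+\partial_e(wf)=0 .
\]
Let $Z(0)$ have density $g+\delta$, and let $Z$ solve $dZ/d\lambda_1=w(\lambda_1,Z)\,e$. By the above continuity equation, $Z(\lambda)$ has density $f(\lambda,\cdot)$. The paths are smooth and $3$-Lipschitz, and $9f\le L$, so Assumption C holds.

We compare this simulator with the case $\delta=0$. The tangent process at $\lambda=0$ is the same constant matrix for both. The divergence for one observation is therefore $\int\delta^2/g\le Cc_1^2b^{2q+3}\le1/N$. The Greeks are at distance $|\int\phi\,\partial_e\delta|\ge cb^{q+1}$, and Le Cam's inequality proves (iii). \qed

\end{document}
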